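# Stability and steady-state performance of the safeguarded non-negative least-mean-square algorithm at small step sizes, without the independence assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state analysis of the non-negative least-mean-square (NNLMS) algorithm assumes that the algorithm converges and that its weights are independent of its input. We remove both assumptions at small step sizes, for NNLMS with a safeguard on large updates and large weights. The data must have light tails, and the input must average to a fixed non-singular correlation matrix, as Gaussian autoregressive inputs in a tapped delay line do. We prove that the distance between two runs is summable over time, uniformly over reference signals of a given size. For stationary ergodic data, this yields a unique attracting steady state. Under a further mixing condition, we obtain its mean-square error to first order. The expression contains a term that the independence assumption misses even for white input. A safeguard set high enough stays inactive for an exponentially long time with high probability.

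## I. Introduction

Concentrations, intensities and many other physical parameters cannot be negative, and their online estimates should respect this constraint. The NNLMS algorithm [1] addresses it by scaling the LMS correction of each weight by the weight itself. Normalized, Exponential and Sign-Sign variants followed in [2]. Transient models were given in [1], [2], and Chen, Bermudez and Richard [3] derived expressions for the steady-state excess mean-square error (EMSE). Their derivation supposes that a steady state exists, and it uses the independence assumption.

For LMS, these hypotheses were removed long ago [4], [5]. The difference between two LMS runs obeys a linear recursion that does not involve the reference signal, and it decays exponentially. This argument fails for NNLMS. Each weight acts as its own step size, so the reference signal decides which directions contract, and a weight near zero hardly contracts at all.

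The closest rigorous results concern stochastic population models, of which NNLMS is a discrete instance. Persistence theory [6], [7] treats Markov models under sign conditions on the growth rates at the boundary. A recent classification [8] covers zero growth rates and a wide class of interaction matrices, for Lotka–Volterra diffusions with non-degenerate white noise. The support selected by a diffusion model of a related update is found in [9]. To our knowledge, no stability bound that is uniform in the reference signal is known for the discrete algorithm with dependent inputs.

In this report, we prove such a bound for safeguarded NNLMS, under the tail and averaging assumptions A1–A2 below. For all sufficiently small step sizes $\eta$, two runs started from positive weights below the safeguard level satisfy

$$
\eta\sum_{n\ge0}E\|\alpha(n)-\beta(n)\|\le C\,\|\log\alpha(0)-\log\beta(0)\| \tag{1}
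$$

(Theorem 1). The constant and the step-size threshold depend on the reference signal only through its size. The unknown system may be nonlinear or vary on any time scale, and its coefficients may be zero, negative or arbitrarily small. For stationary ergodic data, we deduce a unique attracting steady state (Theorem 2). Under a mixing condition, we compute its error to first order (Theorem 3). Theorem 4 shows how long these results describe the algorithm without safeguard.

The method is to view the difference of the logarithms of the weights as a perturbed product of averaged projections. Products of projections onto finitely many subspaces have paths of finite length, a known fact [10], [11]. We use this length as the gain in a small-gain argument. The resulting step-size threshold is very conservative for long filters.

## II. Problem formulation and associated algorithms

Consider regressors $x(n)\in\mathbb R^N$, a reference signal $y(n)$, and the error $e(n)=y(n)-\alpha^\top(n)x(n)$. The main example is the linear model $y(n)=\alpha^{*\top}x(n)+z(n)$, but we do not assume it. The NNLMS update is

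$$
\alpha_i(n+1)=\alpha_i(n)+\eta\,\alpha_i(n)\,e(n)\,x_i(n). \tag{2}
$$

With Gaussian noise, (2) can make a weight negative at any iteration. A statement about non-negative weights over an infinite horizon therefore needs a safeguard. We study

$$
\alpha_i(n+1)=\alpha_i(n)+g(\alpha_i(n))\,\mathrm{sat}\big(\eta\,e(n)\,x_i(n)\big), \tag{3}
$$

where $\mathrm{sat}$ clips to $[-\frac12,\frac12]$. The gain $g$ is defined on $[0,M]$, vanishes at both ends and is positive in between. Its derivative is Lipschitz, with $|g'|\le1$. Since $g(s)\le\min(s,M-s)$, the update preserves $\mathcal B=(0,M)^N$, and a weight equal to $0$ or $M$ stays fixed. *Safeguarded NNLMS* is (3) with

$$
g(s)=\begin{cases}s,&0\le s\le M/3,\\ 5M/12-3(s-M/2)^2/M,&M/3\le s\le2M/3,\\ M-s,&2M/3\le s\le M.\end{cases} \tag{4}
$$

It equals (2) as long as all weights are at most $M/3$ and no update is clipped.

Normalized NNLMS with regularization $\epsilon>0$ is obtained by dividing $x(n)$ and $y(n)$ by $(\epsilon+\|x(n)\|^2)^{1/2}$. A regularized Exponential NNLMS is obtained with a gain proportional to $s(s+\epsilon)^{\gamma-1}$, tapered near $M$. The Sign-Sign variant and the Exponential variant with gain $s^\gamma$, $\gamma<1$, are not covered.

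Let $(\mathcal F_n)$ be a filtration such that $(x(n),y(n))$ is $\mathcal F_{n+1}$-measurable, and write $E_n$ for conditional expectation given $\mathcal F_n$. Norms are Euclidean or spectral unless indicated. Put $\xi(n)=1+\|x(n)\|^2+y^2(n)$.

- **A1 (light tails).** There are $\kappa,B>0$ and a finite adapted process $W(n)\ge1$ such that $E_n\{e^{\kappa\xi(n)}W(n+1)\}\le\frac12W(n)+B$.
- **A2 (averaging).** There are a positive definite matrix $R_x$ and numbers $\omega_T\to0$ such that, for all $n$ and $T$,
$$E_n\Big\|\frac1T\sum_{m=n}^{n+T-1}x(m)x^\top(m)-R_x\Big\|\le\omega_TW(n).$$

Stability needs only these two assumptions. If A1 holds for $y=0$, then it holds with a smaller $\kappa$ for all references obeying a given bound $|y(n)|\le c(1+\|x(n)\|)$. The steady-state results use two more assumptions.

- **A3 (stationarity).** The data are stationary and ergodic on $n\in\mathbb Z$, and $\sup_nEW(n)<\infty$.
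- **A4 (mixing).** Let $Q(n)$ be the centered outer product of the vector $(x(n),y(n))$ with itself. Then $\sum_{k\ge0}\sup_n\|E_nQ(n+k)\|_{L^4}<\infty$.

All four hold in the following setting, which includes the data simulated in [3]. Let $s(n+1)=Fs(n)+w(n)$ be stationary, with $F$ stable and $w(n)$ i.i.d. zero-mean Gaussian. Let $(x(n),y(n))$ be linear in $s(n+1)$, with $E\{xx^\top\}$ non-singular.

To check this, choose a quadratic norm with $|F|\le\varrho<1$, so that $|s(n+1)|^2\le\varrho|s(n)|^2+|w(n)|^2/(1-\varrho)$. Take $W(n)=\exp(\epsilon|s(n)|^2)$. For small $\epsilon$ and then small $\kappa$, the left side of A1 is at most $CW(n)^{\varrho'}$ with $\varrho'<1$. This gives A1, and A3 is immediate. Next, start an independent stationary copy of the state at time $n$ and drive it with the same future noise. After $k$ steps, the two outer products differ in conditional mean by at most $C\varrho^k(1+|s(n)|^2)$. This gives A4, and the $L^1$ ergodic theorem for the copy gives A2.

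## III. Stability and steady-state mean-square performance analysis

The constant $C$ may change from line to line. It depends only on $N,g,R_x,\kappa,B$ and $(\omega_T)$ unless stated otherwise, and never on $\eta\le1$.

Define $\psi(s)=\int_{M/2}^sdr/g(r)$, applied componentwise to vectors. For the gain (4), $\psi$ is the logarithm plus a constant on $(0,M/3]$. For $s\in[0,M]$ and $|\tau|\le\frac12$, set $p(s,\tau)=\int_0^\tau g'(s+g(s)r)\,dr$. Then

$$g(s+g(s)\tau)=g(s)\,[1+p(s,\tau)].$$

Moreover, $|p|\le|\tau|$, $p=g'(s)\tau+O(\tau^2)$, and $p$ is $C|\tau|$-Lipschitz in $s$. A change of variable turns (3) into

$$
\psi(\alpha_i(n+1))=\psi(\alpha_i(n))+H\big(\alpha_i(n),\eta e(n)x_i(n)\big),\qquad H(s,t)=\int_0^{\mathrm{sat}(t)}\frac{d\tau}{1+p(s,\tau)}. \tag{5}
$$

The function $H$ is defined on $[0,M]\times\mathbb R$. With derivatives taken almost everywhere,

$$
|\partial_tH|\le2,\qquad|\partial_tH-1|\le2|t|,\qquad|H(s,t)-t|\le t^2,\qquad|\partial_sH|\le C\min(1,t^2). \tag{6}
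$$

We need two lemmas. The finite-length property behind the first is due to earlier work [10], [11], and we include a proof for completeness.

**Lemma 1.** *Let $\lambda_0$ be the smallest eigenvalue of $R_x$, and $\lambda\le1$ that of $R_x$ normalized to unit diagonal. Suppose that*

$$u_{k+1}=u_k-R_x\Lambda_ku_k+f_k,$$

*where the $\Lambda_k$ are arbitrary non-negative diagonal matrices with $\mathrm{trace}\{R_x\Lambda_k\}\le1$. Then, for all $K$,*

$$
\sum_{k<K}\|\Lambda_ku_k\|\le L\Big(\|u_0\|+\sum_{k<K}\|f_k\|\Big),\qquad L=\lambda_0^{-1}(9/\lambda)^{N(N+1)/2}. \tag{7}
$$

*Proof.* For fixed $\Lambda_k$ the recursion is linear, so by superposition we may take $f_k=0$. Let $q_i$ be the $i$th column of $R_x^{1/2}$, scaled to unit norm. The Gram matrix of the $q_i$ has smallest eigenvalue $\lambda$. Put $P_i=I-q_iq_i^\top$ and $h_k=R_x^{-1/2}u_k$. Then

$$h_{k+1}=\Big(I-\sum_i\pi_{k,i}\,q_iq_i^\top\Big)h_k,\qquad\pi_{k,i}=[\Lambda_k]_{ii}[R_x]_{ii}.$$

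Since $\sum_i\pi_{k,i}\le1$, this matrix is a convex combination of $I,P_1,\dots,P_N$. Thus $(h_k)$ is the mean of a random path whose steps are chosen independently among these matrices. The length of the mean path is at most the mean length. Also $R_x^{1/2}\Lambda_ku_k=h_k-h_{k+1}$. It therefore suffices to prove that a path of projections using at most $m$ different indices has length at most $L_m\|h_0\|$, where $L_m=(9/\lambda)^{m(m+1)/2}$.

We use induction on $m$, the case $m=0$ being trivial. We may suppose that $h_0$ lies in the span of the $m$ vectors used, since the orthogonal component never moves. Cut the path into consecutive rounds, each ending as soon as all $m$ indices have appeared in it. Before its last step, a round uses at most $m-1$ indices. Its length is thus at most $L_{m-1}+1$ times its initial norm. The same bound holds for a final incomplete round.

Consider a complete round that starts from a unit vector $h$ and ends with squared norm $1-\varepsilon^2$. By Pythagoras, each step has length at most $\varepsilon$. Label the indices in order of first appearance. Let $\Pi_l$ project onto the span of $q_1,\dots,q_l$, and put $\sigma_l^2=\sum_{j\le l}(q_j^\top h)^2$. Then $\|\Pi_lh\|\le\lambda^{-1/2}\sigma_l$.

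Before index $l$ first appears, only the component $\Pi_{l-1}h$ has changed, and its norm has not increased. The current point is therefore within $2\|\Pi_{l-1}h\|$ of $h$, so $|q_l^\top h|\le\varepsilon+2\lambda^{-1/2}\sigma_{l-1}$. It follows that $\sigma_l\le(1+2\lambda^{-1/2})\sigma_{l-1}+\varepsilon$, and

$$1\le\lambda^{-1/2}\sigma_m\le\tfrac12\varepsilon\,(1+2\lambda^{-1/2})^m\le\tfrac12\varepsilon\,(9/\lambda)^{m/2}.$$

Each complete round thus multiplies the norm by at most $1-\varepsilon^2/2\le1-2(\lambda/9)^m$. Summing over rounds bounds the length by $\frac12(9/\lambda)^m(L_{m-1}+1)\|h_0\|\le L_m\|h_0\|$. ∎

The second lemma handles the dependence between weights and input. Divide time into blocks of length $T\ge2$, and set

$$\Xi_k=\sum_{m=kT}^{kT+T-1}\xi(m),\qquad\Delta_k=\Big\|\sum_{m=kT}^{kT+T-1}\big[x(m)x^\top(m)-R_x\big]\Big\|,\qquad W_k=W(kT).$$

Iterating A1 gives

$$
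E_nW(n+j)\le2^{-j}W(n)+2B,\qquad E_{kT}\{e^{\kappa\Xi_k}W_{k+1}\}\le(B+1)^TW_k. \tag{8}
$$

**Lemma 2.** *Assume A1 and let $\epsilon_T=\kappa(B+1)^{-T}/4$. If $Y_k\ge0$ is finite and $\mathcal F_{kT}$-measurable, and $Y_{k+1}\le e^{\epsilon_T\Xi_k}Y_k$, then*

$$
\sum_{k<K}E_0\{W_kY_k\}\le2W_0Y_0+4B\sum_{k<K}E_0Y_k<\infty. \tag{9}
$$

*Proof.* By convexity, $e^{\epsilon_T\Xi_k}\le1+(\epsilon_T/\kappa)e^{\kappa\Xi_k}$. Hence (8) gives $E_{kT}\{W_{k+1}Y_{k+1}\}\le\frac12W_kY_k+2BY_k$. All conditional means are finite by induction. Sum over $k$ and rearrange. ∎

The factor $4B$ in (9) does not depend on $T$. This is what allows us to choose the block length before the step size.

### A. Stability of the weight trajectories

Assume A1–A2. Let $\alpha(n)$ and $\beta(n)$ be two runs of (3) on the same data, with $\mathcal F_0$-measurable initial values in $\mathcal B$. Define

$$\delta(n)=\alpha(n)-\beta(n),\qquad u(n)=\psi(\alpha(n))-\psi(\beta(n)).$$

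By the mean value theorem, $\delta(n)=\Lambda(n)u(n)$, where $\Lambda(n)$ is diagonal with entries in $[0,M]$. The arguments $\eta e x_i$ of the two runs are bounded by $C\eta\xi$, and they differ by $-\eta x_ix^\top\delta$. From (3), (5) and (6),

$$
\|\delta(n+1)-\delta(n)\|+\|u(n+1)-u(n)\|\le C\eta\,\xi(n)\|\delta(n)\|, \tag{10}
$$

$$
\|u(n+1)-u(n)+\eta\,x(n)x^\top(n)\delta(n)\|\le C\eta^2\xi^2(n)\|\delta(n)\|. \tag{11}
$$

The errors are proportional to $\delta$, which may be far smaller than $u$. This matches the quantity that Lemma 1 controls.

Put $a_k=\|\delta(kT)\|$. For $kT\le m\le(k+1)T$, (10) gives

$$
\|\delta(m)-\delta(kT)\|\le(e^{C\eta\Xi_k}-1)\,a_k. \tag{12}
$$

Summing (11) over a block and using (12), we obtain

$$u((k+1)T)=u(kT)-\eta TR_x\Lambda(kT)u(kT)+f_k,\qquad\|f_k\|\le\eta\big[\Delta_k+C\eta\,\Xi_k^2e^{C\eta\Xi_k}\big]a_k.$$

When $C\eta\le\kappa/2$, A2 and (8) imply

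$$
E_{kT}\|f_k\|\le\eta T(\omega_T+C_T\eta)\,W_ka_k, \tag{13}
$$

where $C_T$ also depends on $T$.

Fix $T\ge2$ with $\omega_T\le1/(16BL)$. Then choose $\eta_0$ such that, for $\eta\le\eta_0$,

$$C_T\eta\le\frac1{16BL},\qquad C\eta\le\epsilon_T,\qquad\eta TM\,\mathrm{trace}\{R_x\}\le1.$$

Let $\Sigma=\sum_{k<K}E_0a_k$ and $\Sigma_W=\sum_{k<K}E_0\{W_ka_k\}$. Apply Lemma 1 to each realization with $\Lambda_k=\eta T\Lambda(kT)$, and take expectations using (13). Apply Lemma 2 with $Y_k=a_k$, which (12) allows. This gives

$$\eta T\,\Sigma\le L\|u(0)\|+\frac{\eta T}{8B}\,\Sigma_W,\qquad\Sigma_W\le2W_0a_0+4B\,\Sigma.$$

The loop gain is $1/2$, and $a_0\le M\|u(0)\|$. Hence $\eta\Sigma_W\le CW_0\|u(0)\|$ for every $K$.

For $m$ in block $k$, (12) and A1 give $E_{kT}\{W(m)\|\delta(m)\|\}\le(B+1)^TW_ka_k$. Finally, $E_n\xi(n)\le CW(n)$, so (10) also bounds the total variation of $u$. The assumptions are invariant under time shifts, and we have proved the main result.

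**Theorem 1.** *Under A1–A2, there are $\eta_0>0$ and $C$, depending only on $N,g,R_x,\kappa,B,(\omega_T)$, with the following property. For $0<\eta\le\eta_0$, any two runs of (3) on the same data, started at time $m$ from $\mathcal F_m$-measurable points of $\mathcal B$, satisfy*

$$
\sum_{n\ge m}E_m\Big\{\eta\,W(n)\|\alpha(n)-\beta(n)\|+\|u(n+1)-u(n)\|\Big\}\le C\,W(m)\,\|u(m)\|. \tag{14}
$$

*In particular, almost surely, $\sum_n\|\alpha(n)-\beta(n)\|<\infty$ and $u(n)$ converges.*

For the gain (4), deterministic initial weights at most $M/3$ and $EW(0)<\infty$, this gives (1). Since $g(s)\le s$, we have $|\log(\alpha_i/\beta_i)|\le|u_i|$. Thus even a weight that tends to zero does so at the same rate in both runs, up to a bounded factor.

The theorem also controls changes of the reference. Let $\alpha'$ start from $\alpha(0)$ and use any other $\mathcal F_{n+1}$-measurable reference $y'(n)$. Let $\alpha^{[k]}$ use $y'$ before time $k$ and $y$ from then on. By (6), the runs $\alpha^{[k]}$ and $\alpha^{[k+1]}$ have $\|u(k+1)\|\le2\eta\|x(k)\|\,|y(k)-y'(k)|$. Applying (14) and telescoping over $k$ gives

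$$
\sum_{n\le K}E\|\alpha(n)-\alpha'(n)\|\le C\sum_{k<K}E\big\{W(k+1)\|x(k)\|\,|y(k)-y'(k)|\big\}. \tag{15}
$$

The gain from reference errors to weight errors is therefore bounded independently of $\eta$.

### B. Existence and uniqueness of the steady state

Assume A1–A3 and $\eta\le\eta_0$. Then $\xi(n)$ has moments of all orders and $R_x=E\{xx^\top\}$. We use the standard device of backward iteration [12]. Fix $a\in\mathcal B$, let $\alpha(n;m)$ be the run started from $a$ at time $m$, and put

$$d_j(n)=\|\alpha(n;n-j-1)-\alpha(n;n-j)\|.$$

By stationarity, $Ed_j(n)=E\|\alpha(j;-1)-\alpha(j;0)\|$. These two runs have $\|u(0)\|\le C\eta\xi(-1)$. Theorem 1 and A1 give

$$\sum_{j\ge0}Ed_j(0)\le C\,E\{W(0)\xi(-1)\}<\infty.$$

Hence $\bar\alpha(n)=\lim_{j\to\infty}\alpha(n;n-j)$ exists almost surely in $[0,M]^N$. It is a time-invariant function of the past data, so it is jointly stationary and ergodic with the data. By continuity, it solves (3).

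For $n\ge j_0$, we have $\|\alpha(n;0)-\bar\alpha(n)\|\le\sum_{j\ge j_0}d_j(n)$. The right side is stationary in $n$, and its mean tends to zero as $j_0\to\infty$. The ergodic theorem therefore yields

$$
E\|\alpha(n)-\bar\alpha(n)\|\to0,\qquad\frac1n\sum_{k<n}\|\alpha(k)-\bar\alpha(k)\|\to0\quad\text{a.s.} \tag{16}
$$

for $\alpha(0)=a$. By Theorem 1 and bounded convergence, (16) holds for every $\mathcal F_0$-measurable initial value in $\mathcal B$. Two jointly stationary processes that both satisfy (16) must coincide.

Let $\Phi(\alpha,x,y)$ be bounded by $C\xi^2$ and $C\xi^2$-Lipschitz in $\alpha$. From (16), the boundedness of the weights and the Cauchy–Schwarz inequality,

$$
\lim_nE\Phi(\alpha(n),x(n),y(n))=\lim_n\frac1n\sum_{k<n}\Phi(\alpha(k),x(k),y(k))=E\Phi(\bar\alpha,x,y)\quad\text{a.s.} \tag{17}
$$

The events $\{\bar\alpha_i(n)=0\}$ and $\{\bar\alpha_i(n)=M\}$ do not depend on $n$. By ergodicity, the indices split into deterministic sets $\mathcal S_0$, $\mathcal S_+$ and $\mathcal S_M$, on which $\bar\alpha_i$ is respectively $0$, interior and $M$.

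Put $\bar e=y-\bar\alpha^\top x$ and $\ell_i=E\,H(\bar\alpha_i,\eta\bar ex_i)$. By (5) and (17), $\psi(\alpha_i(n))/n\to\ell_i$ almost surely. For $i\in\mathcal S_+$, the ergodic theorem gives the same limit for $\psi(\bar\alpha_i(n))/n$. As $\psi(\bar\alpha_i(n))$ is finite and stationary, this limit is zero. For $i\in\mathcal S_0$, a positive $\ell_i$ would give $\alpha_i(n)\to M$, contrary to (16). The case of $\mathcal S_M$ is symmetric. We have proved the following.

**Theorem 2.** *Under A1–A3 and for $0<\eta\le\eta_0$, exactly one solution $\bar\alpha$ of (3) is jointly stationary with the data and attracts every run started in $\mathcal B$, in the sense of (16). Means and time averages converge as in (17). The sets $\mathcal S_0,\mathcal S_+,\mathcal S_M$ are deterministic. Every such run satisfies $\psi(\alpha_i(n))/n\to\ell_i$ almost surely, with $\ell_i\le0$ on $\mathcal S_0$, $\ell_i=0$ on $\mathcal S_+$ and $\ell_i\ge0$ on $\mathcal S_M$.*

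Because the weights are bounded, (16) implies mean-square convergence to $\bar\alpha$. Critical weights, with $i\in\mathcal S_0$ and $\ell_i=0$, need no separate treatment. The threshold $\eta_0$ does not shrink as a system approaches such a case.

### C. Steady-state mean-square error

Assume A1–A4 and $g'(0)>0$. Let $\alpha^o$ minimize $E(y-\alpha^\top x)^2$ over $\alpha\ge0$, with minimum $J^o$, and suppose that $\alpha_i^o<M$ for all $i$. In this subsection the data are fixed, $\eta\to0$, and constants may depend on the law of the data. Define

$$e^o=y-\alpha^{o\top}x,\qquad\zeta=e^ox,\qquad\mu=-E\zeta,\qquad v=\bar\alpha-\alpha^o,\qquad r_i(k)=\mathrm{Cov}\{\zeta_i(0),\zeta_i(k)\}.$$

Optimality of $\alpha^o$ means that $\mu\ge0$ and $\mu_i\alpha^o_i=0$ for every $i$.

We first replace the independence assumption by an identity. Let $q(n)$ be a linear combination of the entries of $Q(n)$, and let $Y(n)$ be a Lipschitz function of $\bar\alpha(n)$. By stationarity, $E\{q(k)Y(1)\}=E\{q(k-1)Y(0)\}$. Telescoping and A4 give

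$$
E\{q(0)Y(0)\}=\sum_{k\ge1}E\{q(k)[Y(1)-Y(0)]\}. \tag{18}
$$

By A4 and Hölder's inequality, $\sum_{k\ge1}|E\{q(k)Z\}|\le C\|Z\|_{L^{4/3}}$ for every $\mathcal F_1$-measurable $Z$. Since $|Y(1)-Y(0)|\le C\eta\xi(0)$, the quantity (18) is $O(\eta)$. Using $\bar e=e^o-x^\top v$, we deduce

$$
E\{\bar ex\}=-\mu-R_xEv+O(\eta),\qquad E\{\bar e\,x^\top v\}=-\mu^\top E\bar\alpha-E\{v^\top R_xv\}+O(\eta). \tag{19}
$$

Next, consider the analogue of the relative-entropy potential used for multiplicative updates [13]:

$$\mathcal D(\alpha)=\sum_i\int_{\alpha_i^o}^{\alpha_i}\frac{s-\alpha_i^o}{g(s)}\,ds\ \ge0.$$

It is finite on $\mathcal B$ because $g'(0)>0$. One update increases it by $\sum_iG_i(\alpha_i,\eta ex_i)$, where the Lipschitz function $G_i$ is

$$
\begin{aligned}
G_i(s,t)&=\int_0^{\mathrm{sat}(t)}\frac{s-\alpha_i^o+g(s)\tau}{1+p(s,\tau)}\,d\tau\\
&=(s-\alpha_i^o)\,t+\tfrac12\big[g(s)-(s-\alpha_i^o)g'(s)\big]t^2+O(|t|^3).
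\end{aligned} \tag{20}
$$

The expansion holds for all real $t$, since for $|t|>\frac12$ every term is $O(|t|^3)$. By (17), $\mathcal D(\alpha(n))/n$ converges to a constant $\Gamma\ge0$, and

$$
\Gamma/\eta=E\{\bar e\,x^\top v\}+\frac\eta2\sum_iE\big\{[g(\bar\alpha_i)-v_ig'(\bar\alpha_i)]\,\bar e^2x_i^2\big\}+O(\eta^2). \tag{21}
$$

Together with (19), the inequality $\Gamma\ge0$ gives $E\|v\|^2=O(\eta)$.

For small $\eta$, it follows that $\mathcal S_M$ is empty and that $\alpha_i^o=0$ on $\mathcal S_0$. Hence $\mathcal D(\bar\alpha(n))$ is finite and stationary, and its increments are still given by (20). The argument that gave $\ell_i=0$ now gives $\Gamma=0$.

By (6) and (19),

$$\ell_i=-\eta\,[\mu_i+(R_xEv)_i+O(\eta)].$$

On $\mathcal S_+$ we have $\ell_i=0$. Since $Ev=O(\sqrt\eta)$, this forces $\mu_i=0$ on $\mathcal S_+$ for small $\eta$. Therefore $\mu^\top v=0$ almost surely, and $(R_xEv)_i=O(\eta)$ on $\mathcal S_+$. As $Ev$ vanishes outside $\mathcal S_+$, we get $(Ev)^\top R_xEv\le C\eta\|Ev\|$, that is, $Ev=O(\eta)$.

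We can now evaluate the error from the identity

$$
E\bar e^2=J^o-E\{\bar e\,x^\top v\}-E\{\zeta^\top v\}. \tag{22}
$$

In (21), replacing $\bar\alpha$ by $\alpha^o$ inside the sum changes each integrand by at most $C\xi^2\|v\|$. Also $E\zeta_i=0$ whenever $g(\alpha_i^o)>0$. Thus $\Gamma=0$ gives

$$-E\{\bar e\,x^\top v\}=\frac\eta2\sum_ig(\alpha_i^o)\,r_i(0)+O(\eta^{3/2}).$$

For the last term of (22), we have $\zeta^\top v=(\zeta+\mu)^\top v$, so (18) applies. Moreover,

$$\bar\alpha_i(1)-\bar\alpha_i(0)=\eta\,g(\alpha_i^o)\zeta_i(0)+O\big(\eta\,\xi(0)\|v(0)\|+\eta^2\xi^2(0)\big).$$

By Hölder's inequality, the remainder is $O(\eta^{3/2})$ in $L^{4/3}$. Hence

$$E\{\zeta^\top v\}=\eta\sum_ig(\alpha_i^o)\sum_{k\ge1}r_i(k)+O(\eta^{3/2}).$$

Substituting into (22) and using (17) completes the proof of the next result.

**Theorem 3.** *Assume A1–A4, $g'(0)>0$ and $\max_i\alpha_i^o<M$. As $\eta\to0$, every run of (3) started in $\mathcal B$ satisfies*

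$$
\lim_{n\to\infty}E\,e^2(n)=J^o+\frac\eta2\sum_{i=1}^Ng(\alpha_i^o)\Big[r_i(0)-2\sum_{k\ge1}r_i(k)\Big]+O(\eta^{3/2}). \tag{23}
$$

*Moreover, $E\bar\alpha=\alpha^o+O(\eta)$. For small $\eta$, the set $\mathcal S_M$ is empty and $\{i:\alpha_i^o>0\}\subseteq\mathcal S_+\subseteq\{i:\mu_i=0\}$.*

For safeguarded NNLMS with $\max_i\alpha_i^o\le M/3$, we have $g(\alpha_i^o)=\alpha_i^o$. The term $r_i(0)$ is then the usual gradient noise of a weight with step size $\eta\alpha_i^o$. The sum over lags accounts for the correlation between the weights and the current data. It is the counterpart of the non-Wiener effect known for LMS [14], and here the constraint itself can create it.

### D. Performance for NNLMS without the safeguard

Assume A1–A2. Let $\alpha(0)$ be positive with $\|\alpha(0)\|_1\le A$, and use the gain (4) with $M=3(A+2)$. We bound the probability that the safeguard acts. Constants may now depend on $A$.

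Let $V(\alpha)=\sum_i\int_0^{\alpha_i}s\,ds/g(s)$. Then $V(\alpha)\ge\|\alpha\|_1$, with equality when $\|\alpha\|_1\le M/3$. In particular, $V(\alpha)>A$ implies $\|\alpha\|^2>A^2/N$.

By (20) with $\alpha^o$ replaced by $0$, one update changes $V$ by $\eta e\,x^\top\alpha+O(\eta^2\xi^2)$. This change is also $O(\eta\xi)$. We have $2e\,x^\top\alpha\le y^2-(x^\top\alpha)^2$, and the weights move by at most $C\eta\Xi_k$ within block $k$. Put $V_k=V(\alpha(kT))$ and $Z_k=(V_{k+1}-V_k)/\eta$. Then $|Z_k|\le C\Xi_k$ and

$$
Z_k\le\tfrac12\big[\Xi_k-T\lambda_0\|\alpha(kT)\|^2+NM^2\Delta_k\big]+C\eta\,\Xi_k^2. \tag{24}
$$

Fix $T\ge2$ with $NM^2\omega_T\le1$. By A1 and (8), $E_{kT}\Xi_k\le C_1TW_k$, where $C_1=(B+1)(2B+1)/\kappa$ does not depend on $A$.

Let $Y_k=e^{cV_k/\eta}$. Use $e^t\le1+t+t^2e^{|t|}$, A2 and (8). For a small constant $c>0$ and all small $\eta$, Lemma 2 applies to $Y_k$, and

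$$E_{kT}Y_{k+1}\le Y_k+\frac{cT}2\,Y_k\big[(C_1+2)W_k-\lambda_0\|\alpha(kT)\|^2\big].$$

Summing over $k$ and applying (9),

$$0\le CW_0Y_0+\frac{cT}2\sum_{k<K}E_0\Big\{Y_k\big[4B(C_1+2)-\lambda_0\|\alpha(kT)\|^2\big]\Big\}.$$

Suppose that $\lambda_0A^2/N\ge4B(C_1+2)+1$. When $V_k>A$, the last bracket is at most $-1$. Otherwise $Y_k\le e^{cA/\eta}$, and this bound also holds for $Y_0$. Therefore

$$\sum_{k<K}E_0\{Y_k\mathbf 1_{V_k>A}\}\le C(W_0+K)\,e^{cA/\eta}.$$

By Markov's inequality, $\max_{k<K}V_k>A+1$ has conditional probability at most $C(W_0+K)e^{-c/\eta}$. By (8), each event $C\eta\Xi_k>\frac12$ has conditional probability at most $C'W_0e^{-\kappa/(2C\eta)}$. Outside these events, no update in the first $K$ blocks is clipped, and $\|\alpha(n)\|_1\le A+2=M/3$ throughout them.

Finally, suppose that $\xi(n)\le\xi_{\max}$ and $\Delta_k\le T\omega_T$ for every realization, and that $\lambda_0A^2/N\ge\xi_{\max}+2$. For small $\eta$, (24) gives $Z_k\le0$ whenever $V_k>A$. Then $V$ never exceeds $A+1$, and no update is clipped. This proves our last theorem.

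**Theorem 4.** *Assume A1–A2. There is $A_0$, depending only on $N,R_x,\kappa,B$, such that the following holds for each $A\ge A_0$ and all sufficiently small $\eta$. From any positive initial vector with $\|\alpha(0)\|_1\le A$, NNLMS (2) and safeguarded NNLMS with $M=3(A+2)$ coincide up to time $n$, with $\mathcal F_0$-conditional probability at least*

$$1-C\,W(0)\,n\,e^{-c/\eta},$$

*where $C,c>0$ do not depend on $\eta$ or $n$. If the data are bounded and the averages in A2 converge to $R_x$ uniformly in $n$ and in the realization, the two algorithms coincide forever, with $A_0$ now depending on the bound on the data.*

For example, (1) holds for the unmodified algorithm with any periodic input of non-singular correlation matrix and any bounded reference. For the Gaussian data of Section II, the unmodified algorithm follows the safeguarded one for a number of iterations exponential in $1/\eta$.

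## IV. Validation on examples

The examples in this section are calculations rather than simulations.

### A. Comparison with the independence model

Consider the linear model, with i.i.d. zero-mean noise of variance $\sigma_z^2$ that is independent of the input. The EMSE is then $\lim_nE\,e^2(n)-\sigma_z^2$. Use the gain (4), with $\max_i\alpha_i^o\le M/3$, and assume A1–A4.

If $\alpha^*\ge0$, then $e^o=z$ and all lag terms vanish. Theorem 3 gives

$$\mathrm{EMSE}=\tfrac12\eta\,\sigma_z^2\sum_i\alpha_i^*[R_x]_{ii}+O(\eta^{3/2}).$$

This confirms the expression of [3] to first order, without the independence assumption.

Now allow negative coefficients, and feed a tapped delay line with unit-variance white Gaussian input. Put $\nu_j=\max(-\alpha_j^*,0)$, with $\nu_j=0$ outside $1,\dots,N$. Then $\alpha_i^o=\max(\alpha_i^*,0)$. When $\alpha_i^o>0$, the Gaussian moment formula gives $r_i(0)=\sigma_z^2+\|\nu\|^2$ and $r_i(k)=\nu_{i-k}\nu_{i+k}$ for $k\ge1$. Hence

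$$
\mathrm{EMSE}=\|\nu\|^2+\frac\eta2\sum_i\alpha_i^o\Big[\sigma_z^2+\|\nu\|^2-2\sum_{k\ge1}\nu_{i-k}\nu_{i+k}\Big]+O(\eta^{3/2}). \tag{25}
$$

For $\alpha^*=(-b,1,-b)^\top$ with $b>0$, this is $2b^2+\frac12\eta\sigma_z^2+O(\eta^{3/2})$. The expression of [3], evaluated at the mean weights of Theorem 3, gives $2b^2+\frac12\eta(\sigma_z^2+2b^2)+O(\eta^2)$. The ratio of the two first-order coefficients is $1+2b^2/\sigma_z^2$, which is unbounded as the noise decreases.

### B. Summability cannot be replaced by exponential stability

Take $N=1$ and $x(n)=1$, and compare a run of (2) with its shift $\beta(n)=\alpha(n+1)$. Let $0<\alpha(0)<1$ and $\eta$ be small.

If $y(n)=0$, then $\alpha(n)\sim1/(\eta n)$ and $|\delta(n)|\sim1/(\eta n^2)$. The decay is not exponential.

If $y(n)=1$, then $\eta\sum_n|\delta(n)|=\eta(1-\alpha(0))\ge|\log\alpha(0)-\log\beta(0)|$, so (1) is sharp up to its constant. The largest difference is about $\eta/4$, and it occurs arbitrarily late as $\alpha(0)\to0$. No bound $|\delta(n)|\le\varepsilon_n|u(0)|$ with $\varepsilon_n\to0$ can hold uniformly over initial weights.

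### C. Persistent excitation cannot replace A2

Take $N=2$ and fix $\theta>0$. For $\lceil\theta/\eta\rceil$ pairs of samples, alternate $(x,y)=((1,2)^\top,1)$ and $((0,1)^\top,-1)$. Do the same with the entries of $x$ exchanged, and repeat these two phases periodically. Any two consecutive regressors span $\mathbb R^2$, so the input is persistently exciting with constants independent of $\eta$.

A pair of updates (2) is an Euler step, up to $O(\eta^2)$ in $C^1$ on bounded sets, for

$$\dot\alpha_i=\alpha_i\,[1-(R(t)\alpha)_i].$$

Here $R(t)$ alternates, at intervals of length $\theta$, between $\begin{pmatrix}1&2\\2&5\end{pmatrix}$ and $\begin{pmatrix}5&2\\2&1\end{pmatrix}$.

On the axis $\alpha_2=0$, the function $w=1/\alpha_1$ solves $\dot w=-w+R_{11}(t)$. Its periodic solution gives $\int_0^{2\theta}\alpha_1\,dt=6\theta/5+O(1)$ as $\theta\to\infty$. The Jacobian of the period map at this orbit is triangular, with eigenvalues

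$$e^{-2\theta}\qquad\text{and}\qquad\exp\int_0^{2\theta}(1-2\alpha_1)\,dt=e^{-2\theta/5+O(1)}.$$

For large $\theta$, both are below one. By symmetry, the other axis also carries an attracting orbit.

As $\eta\to0$, the period map of (2) converges locally in $C^1$ to that of the differential equation. For small $\eta$, it is therefore a contraction of a small ball around each of the two fixed points, in a suitable norm. Its fixed points lie on the axes, which are invariant.

Thus, at every small step size, there are persistently exciting data for which some positive initial vectors lose only the first weight and others lose only the second. Such reversals by periodic coefficients are known in population dynamics [15]. They show that the fixed matrix in A2, which LMS does not need, cannot be dropped for NNLMS.

## V. Conclusion

We showed that safeguarded NNLMS with a small step size forgets its initial condition summably, uniformly over reference signals of a given size, for light-tailed inputs that average to a fixed correlation matrix. With stationarity and mixing, this gave a unique attracting steady state and its mean-square error, without the independence assumption. Our step-size threshold deteriorates rapidly with the filter length, and we do not claim that it covers the step sizes simulated in [3]. It remains open whether a threshold polynomial in $1/N$ holds for well-conditioned stationary data, and whether the Sign-Sign variant admits a comparable theory.
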